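\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\NF}{NF}

\title{\bf Pointwise Feasibility of Gaussian Process Safety Filters for Large Datasets:
Necessary and Sufficient Conditions on the Data Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
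A safety filter that combines Control Barrier Functions (CBFs) with Gaussian Process (GP) regression solves a second-order cone program, and it offers no guarantee when that program is infeasible.
Casta\~neda et al.\ characterized feasibility for one CBF and unconstrained inputs in terms of the GP posterior. They left open what the distribution of the training data must satisfy.
We answer this question in the large-sample limit, for finitely many CBFs and closed convex input sets.
We assume a compact data domain, H\"older continuous kernels, a model error in the kernel's Hilbert space, and sub-Gaussian noise.
For independent, identically distributed rollouts of fixed length and otherwise arbitrary law, we show that feasibility is decided by comparing a deterministic index of the data distribution with the confidence multiplier of Casta\~neda et al. Almost surely, the comparison is exact up to a factor $1+o(1)$, uniformly in the state.
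For polyhedral input sets we obtain explicit necessary and sufficient conditions in two cases: squared exponential kernels with semialgebraically generated data, and Mat\'ern kernels with locally regular data.
Persistency of excitation turns out to be neither necessary nor, for rough Mat\'ern kernels, sufficient.
We illustrate the conditions on a cruise control example.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
A CBF \cite{ames} reduces safety to an inequality on the control input. If the drift and the input gain are uncertain, the inequality can be learned by GP regression and tightened by a multiple of the posterior standard deviation. The result is a Second-Order Cone Program (SOCP), which may have no solution.

Casta\~neda, Choi, Zhang, Tomlin and Sreenath \cite[Thm.~2]{source} determined exactly when it has one, given the posterior mean and covariance. These quantities exist only after the experiment has been run, so their theorem does not tell a designer which experiments will work. They suggested that less than persistency of excitation should suffice, and left the conditions on the data distribution as future work. The question matters because exciting every input direction may itself be unsafe.

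\subsection{Related Work}
Mestres and Cort\'es \cite{mestres} give sufficient conditions for two cone constraints to be compatible, again in terms of the posterior. Other works maintain or recover feasibility with a particular sampling rule: event-triggered probing of a safe direction \cite{recursive}, an excitation filter \cite{lederer}, or optimistic exploration \cite{capone}. Choi et al.\ \cite{choi} select subsets of a dataset with the aim of preserving feasibility. These works provide sufficient conditions. To our knowledge, the data distributions that lead to feasibility have not been characterized.

Several of our ideas have precedents. Testing a property against all models that explain the data is the principle of data informativity \cite{vanwaarde}, and least-norm perturbations underlie Donoho's modulus of continuity \cite{donoho}. Population approximations of the posterior variance are known when the noise variance grows with the sample size \cite{legratiet}, or under conditions on the kernel eigenfunctions \cite{yang}. Analytic kernels are known to extrapolate beyond the data \cite{yarotsky}. The Mat\'ern smoothness threshold that we meet also limits the standard regret analysis of kernel bandits \cite{whitehouse}.

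\subsection{Contributions}
We first extend the test of \cite[Thm.~2]{source} to several CBFs and convex input sets by an elementary duality argument. Our main result, Theorem~\ref{th:main}, then removes the posterior from the test. For i.i.d.\ rollouts and H\"older kernels, it gives an asymptotically sharp threshold in terms of the data distribution and the true constraint at the query state. No density, excitation or eigenfunction assumption is needed.

For polyhedral input sets, Theorem~\ref{th:explicit} turns the threshold into a dichotomy, decided by whether one subspace contains a strictly safe admissible direction. It covers squared exponential kernels with semialgebraically generated data, at every state, and Mat\'ern kernels at states where the data are regular. Both theorems assume a well-specified model and concern pointwise feasibility for large samples. They do not bound the sample size at which the asymptotic regime begins.

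\section{Background}

\subsection{Control Barrier Functions}
The plant is $\dot x=f(x)+g(x)u$. The state lies in a compact set $\cX\subset\R^n$, and the input lies in a nonempty closed convex set $\cU\subseteq\R^m$. Let $B_1,\dots,B_p$ be CBFs with extended class $\mathcal K_\infty$ functions $\gamma_i$. For $y=(y_0,y_u)\in\R\times\R^m$, put
\[
c_i(x,y)=\big(L_fB_i(x)+\gamma_i(B_i(x))\big)y_0+L_gB_i(x)\,y_u,\qquad c=\min_i c_i .
\]
An input $u$ meets all CBF constraints when $c(x,(1,u))\ge0$. We call $y$ \emph{strictly safe} at $x$ if $c(x,y)>0$. A hard constraint from a Control Lyapunov Function (CLF) $V$ is included by taking $B_i=-V$.

Let $K$ be the closure of the cone $\{t(1,u):t\ge0,\ u\in\cU\}$. Its elements with $y_0>0$ are the positive multiples of the vectors $(1,u)$ with $u\in\cU$, and they are dense in $K$. Its elements with $y_0=0$ are the recession directions of $\cU$. If $\cU$ is a polyhedron, for instance a box or $\R^m$, then $K$ is polyhedral.

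\subsection{Model Uncertainty and Data}
A nominal model provides approximations $\tilde c_i$ of $c_i$. The residuals $\Delta_i=c_i-\tilde c_i$ are linear in $y$. We observe $\Delta_i(z_j)+\epsilon_{ij}$ at points $z_j=(x_j,(1,u_j))$, $j=1,2,\dots$, of a compact set $\cZ=\cX\times\mathcal Y$, where $\mathcal Y\subset\{1\}\times\R^m$.

\section{Gaussian Process Regression}

\subsection{The Posterior}
We use the affine dot product kernel $k_c((x,y),(x',y'))=\sum_{l=0}^m y_l\,k_l(x,x')\,y_l'$ of \cite{gpclf}. Its Reproducing Kernel Hilbert Space (RKHS) $\cH$ consists of the functions $h(x,y)=H(x)^Ty$ with $\norm h^2=\sum_l\norm{H_l}_{k_l}^2<\infty$.

\begin{assumption}\label{as:model}
The kernels $k_l$ are locally H\"older continuous on $\R^n\times\R^n$, and $k_l(x,x)>0$. Each $\Delta_i$ is the restriction of an element of $\cH$ of norm at most $\eta$, also denoted $\Delta_i$. Given $z_1,\dots,z_j$ and the earlier noise, $\epsilon_{ij}$ is centered and $\sigma$-sub-Gaussian, where $\sigma>0$.
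\end{assumption}

This includes centered noise bounded by $\sigma$, as in \cite{source}. Assumption~\ref{as:model} is in force throughout, and it allows the $z_j$ to be chosen adaptively. To speak of a data distribution, we add the following.

\begin{assumption}\label{as:rollouts}
For some $T\ge1$, the rollouts $(z_{tT+1},\dots,z_{tT+T})$, $t\ge0$, are i.i.d. The \emph{data distribution} $\rho$ is the average of the laws of $z_1,\dots,z_T$.
\end{assumption}

The samples within a rollout may depend on each other in any way. For a finite measure $\mu$ on $\cZ$, define
\[
\norm h_\mu^2=\norm h^2+\sigma^{-2}\!\int h^2\,d\mu,\qquad
s_\mu(x,y)=\max\{h(x,y):\norm h_\mu\le1\}.
\]
Then $s_\mu(x,\cdot)$ is a Euclidean norm on $\R^{m+1}$, and it decreases as $\mu$ increases. With $\phi(z)=k_c(\cdot,z)/\sigma$ and $G_\mu=I+\int\phi\otimes\phi\,d\mu$, we have $\norm h^2_\mu=\langle h,G_\mu h\rangle$. We write $\ell_0=\max_\cZ\norm\phi^2$.

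Let $\mu_N=\sum_{j\le N}\delta_{z_j}$. GP regression with noise variance $\sigma^2$ has posterior standard deviation $s_{\mu_N}$ and posterior mean
\[
\hat\Delta_i=\sigma^{-1}G_{\mu_N}^{-1}\sum_{j\le N}\big(\Delta_i(z_j)+\epsilon_{ij}\big)\phi(z_j).
\]

\subsection{Confidence Bounds}
Let $\kappa_N$ be the maximum information gain, that is, the maximum of $\frac12\ln\det G_{\mu_N}$ over all choices of $N$ points of $\cZ$. For a risk level $\delta\in(0,1)$, we use the multiplier of \cite{source,srinivas},
\begin{equation}\label{eq:beta}
\beta_N^2=2\eta^2+300\,\kappa_{N+1}\ln^3\big((N+1)/\delta\big).
\end{equation}
Put $\hat c=\min_i(\tilde c_i+\hat\Delta_i)$ and $\xi_N=\max_i\norm{\hat\Delta_i-\Delta_i}_{\mu_N}$.

\begin{lemma}\label{lem:noise}
We have $|\hat c-c|\le\xi_Ns_{\mu_N}$ on $\cX\times\R^{m+1}$, and $\xi_N/\beta_N\to0$ almost surely.
\end{lemma}
\begin{proof}
The inequality follows from the definition of $s_\mu$. Let $e_i=\sum_{j\le N}\epsilon_{ij}\phi(z_j)/\sigma$. Then $\hat\Delta_i-\Delta_i=G_{\mu_N}^{-1}(e_i-\Delta_i)$, so $\xi_N\le\eta+\max_i\norm{G_{\mu_N}^{-1/2}e_i}$. The self-normalized inequality of Abbasi-Yadkori \cite[Thm.~1]{whitehouse} states that, with probability at least $1-\delta'$,
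\[
\norm{G_{\mu_N}^{-1/2}e_i}^2\le\ln\det G_{\mu_N}+2\ln(1/\delta')\quad\text{for all }N.
\]
Since $\delta'$ is arbitrary and $\kappa_N\ge\kappa_1>0$, almost surely $\xi_N=O(\sqrt{\kappa_N})=o(\beta_N)$.
\end{proof}

We single out two kernel families. The \emph{squared exponential} kernels are positive multiples of $\exp(-\frac12(x-x')^T\Lambda_l^{-1}(x-x'))$ with $\Lambda_l\succ0$. The unit ball of such an RKHS consists of entire functions and is bounded on compact subsets of $\C^n$. The RKHS of a \emph{Mat\'ern} kernel of smoothness $\nu>0$ is the Sobolev space $W^{\nu+n/2,2}(\R^n)$, with an equivalent norm \cite{wendland}. The following rates are standard for scalar kernels \cite{srinivas,vakili}.

\begin{lemma}\label{lem:gain}
If all $k_l$ are squared exponential, then $\kappa_N=O(\ln^{n+1}N)$. If all are Mat\'ern of smoothness $\nu$ and $\cX$ has interior points, then $C^{-1}N^{n/(2\nu+n)}\le\kappa_N\le N^{n/(2\nu+n)+o(1)}$.
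\end{lemma}
\begin{proof}See Appendix.\end{proof}

Here and below, $C$ denotes positive constants that do not depend on $N$.

\section{Safety Controller}
At the state $x$, after $N$ samples, the controller solves the SOCP
\begin{equation}\label{eq:socp}
\min_{u\in\cU}\ \norm u_2^2\quad\text{s.t.}\quad
\tilde c_i(x,y)+\hat\Delta_i(x,y)\ge\beta_N\,s_{\mu_N}(x,y),\quad y=(1,u),\quad i=1,\dots,p.
\end{equation}
For $p=1$ and $\cU=\R^m$, this is the GP-CBF-CLF-SOCP of \cite{source} without its relaxed CLF constraint, which has no effect on feasibility.

\begin{definition}
The SOCP is \emph{eventually feasible} at $x$ if, almost surely, it is feasible at $x$ for all large $N$. It is \emph{eventually infeasible} at $x$ if, almost surely, it is infeasible at $x$ for all large $N$.
\end{definition}

\section{Analysis of Pointwise Feasibility}

\begin{definition}
The \emph{feasibility index} of a measure $\mu$ at $x$ is
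\begin{equation}\label{eq:index}
\Gamma_\mu(x)=\min\big\{\norm h_\mu:\ h\in\cH,\ \ h(x,y)\ge c(x,y)\text{ for all }y\in K\big\}.
\end{equation}
We write $\hat\Gamma_N(x)$ for the same quantity with $\mu=\mu_N$ and with $\hat c$ in place of $c$.
\end{definition}

Subtracting such an $h$ from the residuals leaves no strictly safe admissible input at $x$. The index is the least cost of doing so, where $h$ pays for its RKHS norm and for being visible in the data.

\begin{lemma}\label{lem:exact}
The minimum in \eqref{eq:index} is attained, and
\begin{equation}\label{eq:dual}
\Gamma_\mu(x)=\max_{y\in K\setminus\{0\}}\frac{\max\{c(x,y),0\}}{s_\mu(x,y)} .
\end{equation}
The same formula with $\hat c$ and $\mu_N$ gives $\hat\Gamma_N$. The SOCP is feasible at $x$ if and only if either $\hat\Gamma_N(x)>\beta_N$, or $\hat\Gamma_N(x)=\beta_N$ and some maximizer has $y_0>0$.
\end{lemma}
\begin{proof}
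Call the right-hand side of \eqref{eq:dual} $\Gamma^*$. Every $h$ allowed in \eqref{eq:index} satisfies $c\le h\le\norm h_\mu s_\mu$ on $\{x\}\times K$, so $\norm h_\mu\ge\Gamma^*$. Conversely, the superlinear function $c(x,\cdot)$ lies below the sublinear function $\Gamma^*s_\mu(x,\cdot)$ on $K$. The Hahn--Banach sandwich theorem gives a vector $b$ with $c(x,y)\le b^Ty$ on $K$ and $b^Ty\le\Gamma^*s_\mu(x,y)$ on $\R^{m+1}$. Now $\Gamma^*s_\mu(x,\cdot)$ is the support function of the compact convex set $\{H(x):\norm h_\mu\le\Gamma^*\}$, so $b$ belongs to this set. This proves \eqref{eq:dual}, and the argument applies equally to $\hat c$.

The SOCP is feasible exactly when $\hat c/s_{\mu_N}\ge\beta_N$ at some $y\in K$ with $y_0>0$. The last claim follows because such $y$ are dense in $K$.
\end{proof}

\begin{remark}
Let $p=1$ and $\cU=\R^m$, and write $\hat c=a^Ty$ and $s_{\mu_N}^2=y^T\Sigma y$. Positive local maxima of $\hat c/s_{\mu_N}$ on $\R^{m+1}\setminus\{0\}$ occur only on the ray through $\Sigma^{-1}a$. The test therefore reads $a^T\Sigma^{-1}a\ge\beta_N^2$ if $(\Sigma^{-1}a)_0>0$, and $a_u^T\Sigma_{uu}^{-1}a_u>\beta_N^2$ otherwise. This is an equivalent form of \cite[Thm.~2]{source}.
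\end{remark}

Lemma~\ref{lem:noise} and \eqref{eq:dual} give
\begin{equation}\label{eq:close}
|\hat\Gamma_N(x)-\Gamma_{\mu_N}(x)|\le\xi_N\quad\text{for all }x\in\cX .
\end{equation}

\subsection{Necessary Condition}
The data must be able to detect every perturbation that removes the safety margin.

\begin{lemma}[Necessary condition]\label{lem:nec}
Let Assumption~\ref{as:rollouts} hold. Suppose that some $h\in\cH$ vanishes $\rho$-a.e.\ and satisfies $h(x,\cdot)\ge c(x,\cdot)$ on $K$. Then the SOCP is eventually infeasible at $x$.
\end{lemma}
\begin{proof}
Almost surely $h(z_j)=0$ for all $j$. By \eqref{eq:close}, $\hat\Gamma_N(x)\le\norm h+\xi_N=o(\beta_N)$. Apply Lemma~\ref{lem:exact}.
\end{proof}

In this situation the residuals $\Delta_i-h\in\cH$ produce the same measurements as $\Delta_i$ and admit no strictly safe input in $\cU$. Only further prior knowledge, such as a tight bound $\eta$, could exclude them.

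\subsection{Sufficient Condition}
Let $M(x)=\E_\rho[yy^T\mid x]$. Persistency of excitation at $x$ corresponds to $M(x)\succ0$. The next lemma shows that one strictly safe admissible vector in the range of $M(x)$ is enough, which confirms the suggestion made in \cite{source}.

\begin{lemma}[Sufficient condition]\label{lem:suf}
Let Assumption~\ref{as:rollouts} hold, and let $\kappa_N=O(N^\alpha)$ for some $\alpha<1/2$. Then the following is true for $\rho$-a.e.\ state $x$. If $K\cap\range M(x)$ contains a strictly safe vector, the SOCP is eventually feasible at $x$.
\end{lemma}
\begin{proof}
Let $z'_1,z'_2,\dots$ be the i.i.d.\ samples at one fixed position of the rollouts. Let $s_t$ be the posterior standard deviation given $z'_1,\dots,z'_{t-1}$ alone, and let $N'=\lfloor N/T\rfloor$. The matrix determinant lemma gives
\[
\sum_{t\le N'}\ln\big(1+\sigma^{-2}s_t(z'_t)^2\big)\le2\kappa_N .
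\]
Here $z'_t$ is independent of $s_t$, and $s_{\mu_N}\le s_t$. Also $\ln(1+v)\ge v/(1+\ell_0)$ on $[0,\ell_0]$. Taking expectations and averaging over the positions, we get $\E\int s_{\mu_N}^2d\rho\le C\kappa_N/N$. Since $\beta_{2N}^2\kappa_N/N=O(N^{2\alpha-1}\ln^3N)$, it follows that
\[
\sum_t\beta_{2^{t+1}}^2\,\E\,s_{\mu_{2^t}}(x,y)^2<\infty\quad\text{for $\rho$-a.e.\ }(x,y).
\]
For fixed $x$, the vectors $y$ for which this sum is finite form a subspace. For a.e.\ $x$ the subspace has conditional probability one, so it contains $\range M(x)$. For any $y$ in it, monotonicity gives $\beta_Ns_{\mu_N}(x,y)\to0$ almost surely. If $y\in K$ is also strictly safe, then $\Gamma_{\mu_N}(x)/\beta_N\to\infty$ by \eqref{eq:dual}. Conclude by \eqref{eq:close} and Lemma~\ref{lem:exact}.
\end{proof}

\subsection{Necessary and Sufficient Condition}
To close the gap between these conditions, we must replace $\mu_N$ by $N\rho$ without losing a constant factor. This is delicate because the regularization per sample is only $\sigma^2/N$, and $\rho$ may give arbitrarily little mass to parts of its support.

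\begin{lemma}[Strong law for the posterior norm]\label{lem:slln}
Under Assumption~\ref{as:rollouts}, for every $\rho$, almost surely
\[
\sup_{h\in\cH\setminus\{0\}}\left|\frac{\norm h_{\mu_N}}{\norm h_{N\rho}}-1\right|\to0 .
\]
\end{lemma}
\begin{proof}See Appendix.\end{proof}

\begin{theorem}[Sharp condition on the data]\label{th:main}
Let Assumptions~\ref{as:model} and~\ref{as:rollouts} hold, and let $\beta_N$ be given by \eqref{eq:beta}. Almost surely there is a sequence $\varepsilon_N\to0$ such that, for all large $N$ and all $x\in\cX$,
\begin{equation}\label{eq:main}
\Gamma_{N\rho}(x)>(1+\varepsilon_N)\beta_N
\ \Longrightarrow\ \text{\eqref{eq:socp} is feasible at }x
\ \Longrightarrow\ \Gamma_{N\rho}(x)\ge(1-\varepsilon_N)\beta_N .
\end{equation}
Under Assumption~\ref{as:model} alone, and thus for adaptively collected data, \eqref{eq:main} holds with $\Gamma_{\mu_N}$ in place of $\Gamma_{N\rho}$.
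\end{theorem}
\begin{proof}
The last sentence follows from \eqref{eq:close} and Lemmas~\ref{lem:noise} and~\ref{lem:exact}. Let $e_N$ be the supremum in Lemma~\ref{lem:slln}. The constraint in \eqref{eq:index} does not depend on $\mu$. Hence, once $e_N<1$,
\[
(1-e_N)\Gamma_{N\rho}(x)-\xi_N\le\hat\Gamma_N(x)\le(1+e_N)\Gamma_{N\rho}(x)+\xi_N\quad\text{for all }x\in\cX.
\]
Almost surely $e_N\to0$ and $\xi_N/\beta_N\to0$, so Lemma~\ref{lem:exact} gives \eqref{eq:main}.
\end{proof}

The index $\Gamma_{N\rho}(x)$ is deterministic. Given $\rho$, it depends on the plant only through the $p(m+1)$ coefficients of the true constraints at $x$. We now evaluate it for two classes of distributions.

\begin{definition}\label{def:alg}
The distribution $\rho$ is \emph{semialgebraically generated} if $(x,u)$ has the law of $F(w)$, where $w\in\R^d$ has a Lebesgue density and $F:\R^d\to\R^{n+m}$ is a semialgebraic map. The \emph{polynomial relations} of $\rho$ are
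\[
\cP=\{P\in\R[x]^{m+1}:\ P(x)^Ty=0\text{ for $\rho$-a.e.\ }(x,y)\}.
\]
\end{definition}

The density is arbitrary, and $F$ may be discontinuous. The class contains finitely supported distributions and distributions with a density along an algebraic curve. It also contains states with any density under piecewise rational feedback, such as saturated linear laws, ReLU networks, and CBF quadratic programs with polynomial data.

\begin{definition}\label{def:reg}
The distribution $\rho$ is \emph{regular at $x$} if two conditions hold on an open ball $O\subset\cX$ centered at $x$. The state has a density that is bounded above and away from zero. There is a $C^\infty$ field $\Pi$ of orthogonal projectors such that $C^{-1}\Pi\preceq M\preceq C\Pi$ a.e.
\end{definition}

\begin{theorem}[Explicit necessary and sufficient condition]\label{th:explicit}
In the setting of Theorem~\ref{th:main}, with both assumptions, let $\cU$ be a polyhedron and let $x\in\cX$. Consider two cases.
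\begin{enumerate}
\item All $k_l$ are squared exponential and $\rho$ is semialgebraically generated. Put $S(x)=\{P(x):P\in\cP\}^\perp$.
\item All $k_l$ are Mat\'ern of smoothness $\nu$ and $\rho$ is regular at $x$. Put $S(x)=\range\Pi(x)$.
\end{enumerate}
In Case 1, the SOCP is eventually feasible at $x$ if and only if
\begin{equation}\label{eq:star}
c(x,y)>0\quad\text{for some }y\in K\cap S(x).
\end{equation}
In Case 2, it is eventually feasible at $x$ if and only if \eqref{eq:star} holds and $\nu>n/2$. In both cases, it is eventually infeasible at $x$ whenever it is not eventually feasible there.

If \eqref{eq:star} fails, $\Gamma_{N\rho}(x)$ is bounded in $N$. If \eqref{eq:star} holds, $\Gamma_{N\rho}(x)^2$ is $N^{1-o(1)}$ in Case 1 and is of exact order $N^{2\nu/(2\nu+n)}$ in Case 2.
\end{theorem}
\begin{proof}See Appendix.\end{proof}

Once $S(x)$ is known, \eqref{eq:star} is a linear feasibility problem. Case 1 applies also to states that the data never visit. Case 2 shows that, for $\nu\le n/2$, the multiplier \eqref{eq:beta} outgrows the information in regular data even when $M\succ0$.

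\begin{remark}[Smaller multipliers]
The proof of Theorem~\ref{th:main} uses \eqref{eq:beta} only through $\xi_N=o(\beta_N)$. Suppose that the noise is independent over $j$ and independent of the whole sequence $(z_j)$, and fix $x$. Given $(z_j)$, the variable $(G_{\mu_N}^{-1}e_i)(x,y)$ in the proof of Lemma~\ref{lem:noise} is $s_{\mu_N}(x,y)$-sub-Gaussian. Apply this to an $s_{\mu_N}(x,\cdot)$-orthonormal basis and use the Borel--Cantelli lemma. Then \eqref{eq:close} holds at $x$ with $O(\sqrt{\ln N})$ in place of $\xi_N$. Thus \eqref{eq:main} holds at this $x$ for every multiplier with $\beta_N^2/\ln N\to\infty$.
\end{remark}

\section{Examples}
The examples are analytical, and Assumptions~\ref{as:model} and~\ref{as:rollouts} are taken to hold.

\emph{One excited direction.} Let $p=1$ and $\cU=\R^m$, with squared exponential kernels. Let $u=\pi(x)+w\,e(x)$, where $w$ is a bounded nonconstant scalar independent of $x$. The matrix $M(x)$ has rank at most two, so it is singular for $m\ge2$, but its range contains $(0,\pm e(x))$. By Lemma~\ref{lem:suf}, the SOCP is eventually feasible at $\rho$-a.e.\ state with $L_gB(x)e(x)\ne0$. One probing direction suffices, whatever the number of inputs.

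\emph{Cruise control.} Let $x=(v,D)$ be the speed and the gap to the car ahead, and take the headway barrier $B=D-1.8v$ used in \cite{source}. Let $\cU$ be a closed interval. Suppose the sampled states have a density bounded above and away from zero on a rectangle, and $u=\pi(x)$ with no dither.
\begin{enumerate}
\item Take squared exponential kernels and $\pi=\lambda(v_d-v)$ with $\lambda>0$. Then $\cP$ consists of the polynomial multiples of $(\pi,-1)$, so $S(x)$ is spanned by $(1,\pi(x))$. The SOCP is eventually feasible exactly where $\pi(x)$ is itself admissible and strictly safe.
\item Now saturate the law, $\pi=\min\{\lambda(v_d-v),\bar u\}$, with both branches having positive probability. A relation must satisfy $P_0+\lambda(v_d-v)P_1\equiv0$ and $P_0+\bar uP_1\equiv0$. So $\cP=\{0\}$ and $S(x)=\R^2$. The SOCP is eventually feasible at every state that has a strictly safe admissible input, even if the data contain no braking. This parallels the classical fact that switching between regulators can restore closed-loop identifiability \cite{soderstrom}.
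\item Keep the saturated law and take Mat\'ern kernels. Consider the interior points of the rectangle off the switching line. For $\nu>1$ the answer there is as in item 1. For $\nu\le1$ the SOCP is eventually infeasible at each of them.
\end{enumerate}
The feasibility gained in item 2 thus rests on the prior assumption that the residual is analytic.

\section{Conclusion}
For a well-specified GP model trained on i.i.d.\ rollouts, we reduced large-sample pointwise feasibility of the safety filter to a deterministic index of the data distribution. Under the hypotheses of Theorem~\ref{th:explicit}, the index is unbounded precisely when the data determine the effect of one strictly safe admissible direction. Finite-sample bounds on $\varepsilon_N$, and an explicit criterion for Mat\'ern kernels at irregular states, remain open.

\appendix
\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:gain}}
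Suppose that a closed subspace of $\cH$ of codimension at most $D$ satisfies $\sup_\cZ|h|\le e\norm h$. Project the $\phi(z_j)$ onto its orthogonal complement and onto the subspace. Their Gram matrix splits into two positive semidefinite parts, one of rank at most $D$ and one of trace at most $Ne^2/\sigma^2$. By concavity of $\ln\det$,
\[
2\kappa_N\le D\ln(1+N\ell_0)+Ne^2/\sigma^2 .
\]
For squared exponential kernels, require $H$ to vanish to order $d=\lceil\log_2N\rceil$ at the origin. Then $D=O(d^n)$, and the Schwarz lemma gives $e=O(2^{-d})$. For Mat\'ern kernels, take a noninteger $\nu'\in(0,\nu)$ and require the derivatives of $H$ of order at most $\lfloor\nu'\rfloor$ to vanish on a grid of mesh $r=N^{-1/(2\nu'+n)}$. Then $D=O(r^{-n})$, and the Sobolev embedding into $C^{\nu'}$ gives $e=O(r^{\nu'})$. Letting $\nu'\uparrow\nu$ completes the upper bounds.

For the lower bound, let $r=N^{-1/(2\nu+n)}$ with $N$ large. Choose $D\asymp r^{-n}$ states in $\cX$ at mutual distance at least $r$, and sample each $\lfloor N/D\rfloor$ times with a fixed $y\in\mathcal Y$. A smooth bump in $H_0$ of height one and radius $r$ has squared norm at most $Cr^{-2\nu}$. So the posterior variance at one site, given any data at the others, is at least $r^{2\nu}/C$. The matrix determinant lemma gives $2\kappa_N\ge D\ln(1+\lfloor N/D\rfloor r^{2\nu}/C)$, which is of order $D$. \qed

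\subsection*{Proof of Lemma~\ref{lem:slln}}
Put $\psi_N=G_{N\rho}^{-1/2}\phi$ and
\[
\ell_N(z)=\norm{\psi_N(z)}^2=\max\{\langle h,\phi(z)\rangle^2:\norm h_{N\rho}\le1\}\le\ell_0 .
\]
Fix $b>1$ and let $N_t=T\lceil b^t\rceil$. Then $\sum_{t:N_t<A}N_t\le CA$ for all $A>0$.

\emph{Step 1: few samples have large $\ell_N$.}
The map $\phi$ is H\"older continuous on $\cZ$. Hence there is $q>0$ such that, for $0<\tau\le\ell_0$, the set $\cZ$ splits into at most $C\tau^{-q}$ Borel cells whose images under $\phi$ have diameter at most $\sqrt\tau/2$.

Let $E$ be a cell with $N\rho(E)\ge4/\tau$, and let $\norm h_{N\rho}\le1$. Since $N\int\langle h,\phi\rangle^2d\rho\le1$, some point of $E$ has $|\langle h,\phi\rangle|\le\sqrt\tau/2$. Since $\norm h\le1$, we get $|\langle h,\phi\rangle|\le\sqrt\tau$ on all of $E$. Thus $\ell_N\le\tau$ on $E$, and
\[
\sum_tN_t\,\rho(\ell_{N_t}>\tau)\le\sum_E\ \sum_{t:\,N_t\rho(E)<4/\tau}N_t\rho(E)\le C\tau^{-q-1}.
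\]
Fix an even integer $r>\max\{q,2\}$. Multiplying by $(r+1)\tau^r$ and integrating over $(0,\ell_0]$ gives
\begin{equation}\label{eq:summable}
\sum_tN_t\int\ell_{N_t}^{\,r+1}d\rho<\infty .
\end{equation}

\emph{Step 2: a moment bound.}
Let $N$ be a multiple of $T$. Put $X_j=\psi_N(z_j)\otimes\psi_N(z_j)$ and $Y_j=X_j-\E X_j$. Then
\[
R_N:=G_{N\rho}^{-1/2}G_{\mu_N}G_{N\rho}^{-1/2}-I=\sum_{j\le N}Y_j .
\]
The matrix Rosenthal inequality \cite[Cor.~7.4]{mackey} states that independent centered Hermitian matrices satisfy
\[
\E\tr\Big(\sum_jY_j\Big)^{2r}\le C_r\Big[\tr\Big(\sum_j\E Y_j^2\Big)^r+\sum_j\E\tr Y_j^{2r}\Big],
\]
with $C_r$ independent of the dimension. It extends to operators of bounded trace norm by compression to finite dimensions and dominated convergence. We apply it to each of the $T$ residue classes of $j$ modulo $T$, within which the $Y_j$ are independent.

The second term is at most $2^{2r}N\int\ell_N^{2r}d\rho$. For the first, $\sum_j\E Y_j^2\preceq J:=N\int\ell_N\,\psi_N\otimes\psi_N\,d\rho$. For a unit vector $e$, the measure $N\langle e,\psi_N\rangle^2d\rho$ has mass at most one. H\"older's inequality therefore gives
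\[
\langle e,Je\rangle^r\le N\int\ell_N^{\,r}\,\langle e,\psi_N\rangle^2d\rho .
\]
Summing over an orthonormal eigenbasis of $J$ yields $\tr J^r\le N\int\ell_N^{r+1}d\rho$. Since $\ell_N\le\ell_0$, the triangle inequality over the residue classes gives
\[
\E\norm{R_N}_{\rm op}^{2r}\le CN\int\ell_N^{\,r+1}d\rho .
\]
By \eqref{eq:summable}, $\norm{R_{N_t}}_{\rm op}\to0$ almost surely.

\emph{Step 3: all $N$.}
Both $G_{\mu_N}$ and $G_{N\rho}$ increase with $N$, and $G_{N_{t+1}\rho}\preceq(N_{t+1}/N_t)G_{N_t\rho}$. As $N_{t+1}/N_t\to b$, we obtain $\limsup_N\norm{R_N}_{\rm op}\le b-1$ almost surely, with $R_N$ defined by the same formula for all $N$. Let $b\downarrow1$ along a sequence. The lemma follows because $\norm{R_N}_{\rm op}=\sup_{h\ne0}|\norm h_{\mu_N}^2/\norm h_{N\rho}^2-1|$. \qed

\subsection*{Proof of Theorem~\ref{th:explicit}}
Write $c_i(x,y)=a_i^Ty$. In Case 2, fix $\chi\in C_c^\infty(O)$ with $\chi(x)=1$.

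\medskip\noindent\textbf{When \eqref{eq:star} fails.}
By Motzkin's transposition theorem, some convex combination $a$ of the $a_i$ satisfies $a^Ty\le0$ on $K\cap S(x)$. Since $K$ is polyhedral, the polar of $K\cap S(x)$ is $K^\circ+S(x)^\perp$. So there is $b\in S(x)^\perp$ with $b^Ty\ge a^Ty\ge c(x,y)$ on $K$.

In Case 1, $b=P(x)$ for some $P\in\cP$. Take $H(x')=P(x')e^{-\vartheta|x'-x|^2}$. The squared RKHS norm of $H_l$ is a multiple of $\int|\widehat H_l(\omega)|^2e^{\omega^T\Lambda_l\omega/2}d\omega$, which is finite for small $\vartheta>0$. In Case 2, take $H=\chi(I-\Pi)b$. In both cases $h\in\cH$ vanishes $\rho$-a.e.\ and $H(x)=b$. Hence $\Gamma_{N\rho}(x)\le\norm h$, and Lemma~\ref{lem:nec} gives eventual infeasibility.

\medskip\noindent\textbf{Case 1, when \eqref{eq:star} holds.}
We prove that
\begin{equation}\label{eq:se}
s_{N\rho}(x,y)=O(N^{-\theta})\quad\text{for all }y\in S(x)\text{ and all }\theta\in(0,1/2).
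\end{equation}
By \eqref{eq:dual}, this gives $\Gamma_{N\rho}(x)^2\ge N^{1-o(1)}$, while any fixed $h$ allowed in \eqref{eq:index} gives $\Gamma_{N\rho}(x)^2=O(N)$. By Lemma~\ref{lem:gain}, $\beta_N$ grows at most polylogarithmically, so Theorem~\ref{th:main} then gives eventual feasibility.

We regard $h\in\cH$ as the entire function $H(x')^T(1,u)$ of $(x',u)\in\C^{n+m}$. We use four groups of classical facts.
\begin{itemize}
\item[(F1)] Up to a null set, $\R^d$ is a finite union of connected open semialgebraic sets on which $F$ is analytic. On each, the maximal rank of $DF$ equals the dimension of the Zariski closure of the image \cite{bcr}.
\item[(F2)] Let $A\subseteq\C^{n+m}$ be algebraic. An entire function that vanishes on $A$ is a finite combination, with entire coefficients, of polynomials that vanish on $A$. Restriction maps the entire functions onto the holomorphic functions on $A$, and both are Fr\'echet spaces under uniform convergence on compact sets \cite{serre,gunning}.
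\item[(F3)] If $A$ is irreducible, there is a proper holomorphic surjection $\varpi:W\to A$ that is biholomorphic over the regular points, where $W$ is Zariski open in a connected projective manifold \cite{hironaka}. A plurisubharmonic (psh) function on $W$ that is bounded above extends to that manifold, and is therefore constant.
\item[(F4)] Let psh functions $v_t$ on a connected complex manifold be locally uniformly bounded above, and let $v=\limsup v_t$. The upper semicontinuous regularization $v^*$ is psh or identically $-\infty$, and $v=v^*$ off a locally pluripolar set (Bedford--Taylor). If $v\le\lambda$ everywhere, then $\limsup_t\sup_Qv_t\le\lambda$ for every compact $Q$ (Hartogs). A pluripolar subset of $\C^d$ meets $\R^d$ in a Lebesgue null set. See \cite{klimek}.
\end{itemize}
Let $\Omega_l$ be those sets in (F1) that have positive probability. Let $A_l\subseteq\C^{n+m}$ be the Zariski closure of $F(\Omega_l)$, and let $A=\bigcup_lA_l$. A nonzero analytic function on $\Omega_l$ vanishes only on a null set. Hence each $A_l$ is irreducible, and a polynomial vanishes $\rho$-a.e.\ if and only if it lies in the ideal $\mathcal I$ of $A$.

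\emph{Step 1: reduction to a compact subset of $A$.}
We use division in a weighted norm, a standard device in analytic geometry. Order the monomials by their degree in $u$, breaking ties lexicographically. The ideal $\mathcal I$ is closed under conjugation, so it has a real Gr\"obner basis. Let $\NF$ be the associated linear normal form map.

There are positive weights $\lambda_j$ on the variables for which the leading monomial of each basis element is strictly the heaviest. Indeed, \cite[Prop.~1.11]{sturmfels} gives nonnegative weights, and these can be perturbed. For $R>1$ and $q=\sum q_\alpha z^\alpha$, put $|q|_R=\sum|q_\alpha|R^{\lambda\cdot\alpha}$. Take $R$ so large that $R^{\lambda_j}\ge|x_j|$ for $j\le n$, and that the leading term of each basis element has larger norm than the sum of its other terms. A division step then cannot increase the norm. So the seminorm $[q]:=|\NF q|_R$ satisfies $[q]\le|q|_R$.

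By Cauchy's estimates, $[\,\cdot\,]$ extends to a continuous seminorm on the entire functions. It vanishes on $\mathcal I$. By (F2) and continuity, it vanishes on every entire function that is zero on $A$. By (F2) and the open mapping theorem, there is a compact set $Q\subseteq A$ with $[q]\le C\sup_Q|q|$ for all entire $q$.

Now let $h=H^T(1,u)$ with $H$ a real polynomial vector. By the choice of order, $\NF h=\tilde H^T(1,u)$ for a real polynomial vector $\tilde H$, and $H-\tilde H\in\cP$. For $y\in S(x)$ we get
\begin{equation}\label{eq:division}
|h(x,y)|=|\tilde H(x)^Ty|\le|y|\,[h]\le C|y|\sup_Q|h| .
\end{equation}
By approximation with Taylor polynomials, the outer inequality holds for all $h\in\cH$.

\emph{Step 2: smallness spreads from the data to $Q$.}
Suppose that \eqref{eq:se} fails for some $y$ and $\theta$. By \eqref{eq:division}, there are an index $l$, integers $N_t\ge2^t$, and functions $h_t$ with
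\begin{equation}\label{eq:contra}
\norm{h_t}_{N_t\rho}\le1,\qquad\sup_{Q\cap A_l}|h_t|\ge N_t^{-\theta}\qquad(t\ge1).
\end{equation}
Fix $\theta'\in(\theta,1/2)$. Then $\sum_tN_t^{2\theta'}\int h_t^2d\rho\le\sigma^2\sum_tN_t^{2\theta'-1}<\infty$. Consequently the set
\[
\Omega'=\{w\in\Omega_l:\ |h_t(F(w))|\le N_t^{-\theta'}\text{ for all large }t\}
\]
has positive Lebesgue measure. If $A_l$ is a point, this already contradicts \eqref{eq:contra}.

Otherwise take $\varpi:W\to A_l$ from (F3), and put $v_t=\ln|h_t\circ\varpi|/\ln N_t$. These functions are psh. Since $\norm{h_t}\le1$, they are locally uniformly bounded above and $v=\limsup v_t\le0$. By (F3) and (F4), $v^*$ is a constant, possibly $-\infty$, and $v=v^*$ off a locally pluripolar set $E$.

For a.e.\ $w\in\Omega_l$, the point $F(w)$ is regular in $A_l$ and $DF(w)$ has rank $\dim A_l$. Near such a $w$, the holomorphic extension of $\varpi^{-1}\circ F$ is a submersion into $W$, so it pulls $E$ back to a locally pluripolar set. By (F4), $\varpi^{-1}(F(w))\notin E$ for a.e.\ $w\in\Omega_l$. Choosing such a $w$ in $\Omega'$ shows that $v^*\le-\theta'$.

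The Hartogs statement in (F4), applied to the compact set $\varpi^{-1}(Q\cap A_l)$, now gives $\sup_{Q\cap A_l}|h_t|<N_t^{-\theta}$ for large $t$. This contradicts \eqref{eq:contra} and proves \eqref{eq:se}.

\medskip\noindent\textbf{Case 2, when \eqref{eq:star} holds.}
Let $y$ be as in \eqref{eq:star}. For $h\in\cH$, put $q=\chi H^T\Pi y$, so that $q(x)=h(x,y)$. Multiplication by a $C_c^\infty$ function is bounded on Sobolev spaces, so $\norm q_{W^{\nu+n/2,2}}\le C\norm h$. Also $q^2\le CH^T\Pi H\le CH^TMH$ a.e.\ on $O$, so $\norm q_{L^2}^2\le C\int h^2d\rho$. Fourier inversion and the Cauchy--Schwarz inequality give
\[
h(x,y)^2\le C\int\frac{d\omega}{|\omega|^{2\nu+n}+N}\int\big(|\omega|^{2\nu+n}+N\big)|\hat q(\omega)|^2d\omega
\le CN^{-2\nu/(2\nu+n)}\norm h_{N\rho}^2 .
\]
By \eqref{eq:dual}, $\Gamma_{N\rho}(x)^2\ge C^{-1}N^{2\nu/(2\nu+n)}$.

For the matching upper bound, let $r=N^{-1/(2\nu+n)}$ and $H(x')=\chi(x+(x'-x)/r)\,a_1$. This function is allowed in \eqref{eq:index} and is supported in $O$. It satisfies
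\[
\norm h_{N\rho}^2\le C(r^{-2\nu}+Nr^n)=2CN^{2\nu/(2\nu+n)}.
\]
By \eqref{eq:beta} and Lemma~\ref{lem:gain}, $C^{-1}N^{n/(2\nu+n)}\ln^3N\le\beta_N^2\le N^{n/(2\nu+n)+o(1)}$. Hence $\Gamma_{N\rho}(x)/\beta_N$ tends to infinity if $\nu>n/2$, and to zero if $\nu\le n/2$. Theorem~\ref{th:main} completes the proof. \qed

\end{document}
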